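# Increase-Decrease Gaming with Time-Shiftable Loads: Uniqueness on One Feeder and Generic Synchronization on Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-shiftable loads that respond to the day-ahead price tend to fill the valleys of the load profile. We ask whether they still do so when they anticipate being paid for reductions in a local redispatch market. We extend the mean field increase-decrease game of Silani and Tindemans to $K$ feeders with common day-ahead prices, and let each consumer choose freely among $T$ time slots. As in their model, redispatched energy is forgone. For strictly increasing supply functions, and for utilities and forecast errors with positive continuous densities, a Nash equilibrium exists and is unique if $K=1$. For almost all base loads, however, no price vector lets more than $T-1$ feeders fill two slots side by side. If the error distribution does not depend on the slot, every other feeder peaks at no less than its lowest base load plus *all* of its scheduled flexible energy. For such errors, an approximate form of this synchronization persists under a common power limit and small logit time preferences of scale $\sigma$. Random variations in base load of size $e^{-\gamma/\sqrt\sigma}$, for some $\gamma>0$, suffice to trigger it.

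## I. Introduction

Electric Vehicles (EVs) can congest distribution networks, and a Distribution System Operator (DSO) may respond by buying load reductions in a redispatch market. Consumers who foresee these payments adjust their day-ahead purchases, which is called increase-decrease gaming. For an EV, the main decision is *when* to buy. Two forces then compete: a crowded slot is more expensive in the day-ahead market, but it also pays more in the redispatch market.

The two forces have mostly been studied separately. In [2], [3], it is shown that increase-decrease gaming needs no market power, and in [4] that it persists with finitely many providers and incomplete information. The closest work is [1], where a stochastic mean field game is solved for one capacity limit and uncoupled time slots. Its equilibrium is a utility threshold, which is unique when congestion is uncertain. In [5], coupled slots are treated numerically for a single strategic EV aggregator. Without redispatch, it is proved in [6] that large EV populations fill the load valley, and it is argued in [7] that wholesale price feedback limits distribution grid peaks. In [8], locational prices are shown to support optimal charging.

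We know of no equilibrium analysis for a large population that both chooses its slot and anticipates redispatch. We find that a common price can balance the two forces on one feeder, but generically not on many. Under the assumptions stated below, the contributions are as follows:

(i) The game is reduced to explicit conditions on the slot loads (Theorems 1 and 2).

(ii) Existence is proved, as well as uniqueness for one feeder (Theorem 3).

(iii) If feeder $k$ fills $\omega_k$ slots side by side, then for almost all base loads $\sum_k(\omega_k-1)\le T-1$, and this bound is sharp (Theorem 4).

(iv) With a common power limit, logit time preferences and a slot-independent error distribution, the base loads that escape synchronization have exponentially small volume as the preferences vanish (Theorem 5).

The ordering in Theorem 1 resembles that of priority service [9]. The proof of Theorem 5 adapts the Riccati trace estimate used for the entropy of geodesic flows [10].

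### A. Notation

We write $[z]^+=\max(z,0)$, $\mathbf 1$ for the all-ones vector and $\mathrm{vol}$ for Lebesgue measure. Scalar functions act on vectors componentwise. The feeder index $k$ is dropped when only one feeder is discussed.

## II. Model Description

There are slots $t=1,\dots,T$ and feeders $k=1,\dots,K$. Feeder $k$ has capacity $c_k$, anticipated inflexible (base) load $d_{kt}$ and forecast error $D_{kt}$. An anticipated total load $\ell$ congests it with probability
$$F_{kt}(\ell):=\Pr(\ell+D_{kt}>c_k).$$

Each feeder has a continuum of agents. An agent wants one unit of energy, in any slot, and values it at $u\in[u^{\min},u^{\max}]\subset(0,\infty)$. Let $\eta_k$ be the density of agents, and put
$$\phi_k(u):=\int_u^{u^{\max}}\eta_k,\qquad \Phi_k:=\phi_k(u^{\min}),\qquad S:=u^{\max}-u^{\min}.$$

In Stage 1, each agent buys its unit in one slot or does not trade. A *schedule* of a feeder consists of densities $x_t\ge0$ with $\sum_tx_t\le\eta$. Put
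$$m_t(u):=\int_u^{u^{\max}}x_t,\qquad q_t:=m_t(u^{\min}),\qquad Q:=\sum_tq_t.$$
Slot $t$ is *used* if $q_t>0$. Supply functions $f_t$ set the day-ahead prices:
$$\pi_t=f_t\Big(\sum_k(d_{kt}+q_{kt})\Big).\tag{1}$$

In Stage 2, the errors are realized. In each congested slot the DSO buys reductions in merit order at the uniform price
$$\Pi_t=\sup\{u\in[u^{\min},u^{\max}]:\ d_t+D_t+m_t(u)>c\},$$
with $\Pi_t=0$ if the set is empty. Energy that is sold back is not consumed later. For $K=T=1$ these are the rules of [1].

**Assumption 1. (Regularity).** Each $\eta_k$ is continuous and positive on $[u^{\min},u^{\max}]$. Each $D_{kt}$ has a continuous positive density on $\mathbb R$. Each $f_t$ is continuous and strictly increasing.

This covers the uniform utilities and Gaussian errors simulated in [1], and it allows any dependence between the errors. It is in force except in Section III-E.

## III. Mean Field Game Approach

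### A. Individual agent strategy

**Lemma 1. (Expected welfare).** An agent with utility $u<u^{\max}$ in slot $t$ is redispatched with probability $r_t(u):=F_t(d_t+m_t(u))$. Its expected welfare is
$$g_t(u)=\mathbb E[\max(u,\Pi_t)]-\pi_t=u-\pi_t+\int_u^{u^{\max}}r_t(w)\,dw.\tag{2}$$

*Proof.* As in [1], the agent sells when $\Pi_t>u$. Since $m_t$ is continuous and nonincreasing, this is the event $d_t+D_t+m_t(u)>c$. Integrating the tail of $\Pi_t$ gives (2). ∎

**Definition 1. (Nash equilibrium).** Let $G:=\max_tg_t$. A schedule is an *equilibrium at the price vector* $\pi$ if, for almost every $u$:

- $x_t(u)>0$ implies $g_t(u)=[G(u)]^+$;
- $G(u)>0$ implies $\sum_tx_t(u)=\eta(u)$.

A *Nash equilibrium* is a family of such schedules, one per feeder, that satisfies (1).

### B. Ordering of agent strategies

Fix a feeder and loads $q\ge0$ with $Q\le\Phi$. The flexible load raises the congestion risk of slot $t$ from $a_t:=F_t(d_t)$ to $b_t:=F_t(d_t+q_t)$. For $h\in(0,1)$, define
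$$n_t(h):=\min\{q_t,[F_t^{-1}(h)-d_t]^+\},\qquad \theta(h):=\phi^{-1}\Big(\sum_tn_t(h)\Big).$$
Thus $n_t(h)$ is the energy in slot $t$ that bears a risk of at most $h$. The function $\theta$ is continuous and nonincreasing, and runs from $u^{\max}$ to $u^{\mathrm d}:=\phi^{-1}(Q)$.

The *ordered schedule* of $q$ is defined by
$$m_t(\theta(h))=n_t(h),\qquad m_t(u)=q_t\ \text{ for }u\le u^{\mathrm d}.\tag{3}$$
The $n_t$ are nondecreasing and sum to $\phi\circ\theta$. Hence the $m_t$ are well defined, are nonincreasing, and sum to $\phi$ above $u^{\mathrm d}$. They are therefore Lipschitz, and $x_t=-m_t'$ is a schedule.

Let $I_t:=[\theta(b_t),\theta(a_t)]$. For a used slot, $m_t$ is strictly decreasing on $I_t$ and $x_t$ vanishes outside it. For an unused slot, $I_t$ is a point.

**Theorem 1. (Ordering across slots).** At any price vector, every equilibrium is the ordered schedule of its loads.

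*Proof.* The derivative $g_t'=1-r_t$ is positive and nondecreasing, so $G$ is convex and strictly increasing. Hence the agents who trade are, up to a null set, those above $u^{\mathrm d}$.

Let $r:=1-G'$, using the right derivative. This function is nonincreasing. At almost every $u$ with $x_t(u)>0$, the nonnegative function $G-g_t$ vanishes and is differentiable, so $r_t(u)=r(u)$.

Fix $h$. The set $\{r_t\le h\}=\{m_t\le F_t^{-1}(h)-d_t\}$ has $x_t$-mass $n_t(h)$. Therefore the upper interval $\{u\ge u^{\mathrm d}:r(u)\le h\}$ has $x_t$-mass $n_t(h)$ for every $t$. Summing over $t$ shows that it equals $[\theta(h),u^{\max}]$ up to endpoints, which gives (3). ∎

Now define
$$A(h):=\int_0^h(u^{\max}-\theta),\qquad V(u):=\int_0^1\max(u,\theta(h))\,dh,\qquad\bar\theta:=\int_0^1\theta.$$
We have $V\ge\bar\theta$, with equality for $u\le u^{\mathrm d}$.

**Lemma 2. (Welfare under an ordered schedule).** For every slot, $g_t(u)\le V(u)+A(a_t)-\pi_t$, with equality for $u\in I_t$.

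*Proof.* The variable $\xi:=F_t(c-D_t)$ is uniform on $(0,1)$. We have $\Pi_t=u^{\max}$ if $\xi<a_t$, and $\Pi_t=0$ if $\xi>b_t$. If $a_t<\xi<b_t$, then $c-D_t-d_t=n_t(\xi)=m_t(\theta(\xi))$, so $\Pi_t=\theta(\xi)$. Substituting in (2) gives
$$g_t(u)=V(u)+A(a_t)-\pi_t-\int_0^{a_t}[u-\theta]^+-\int_{b_t}^1[\theta-u]^+.$$
Both integrals vanish for $u\in I_t$. ∎

### C. Stochastic mean field game

**Theorem 2. (Equilibrium conditions).** The ordered schedule of $q$ is an equilibrium at $\pi$ if and only if there is a number $\kappa$ such that
$$\pi_t\ge\kappa+A(a_t)\quad\text{for all }t,\text{ with equality if }q_t>0,\tag{4}$$
$$\kappa\le\bar\theta,\quad\text{with equality if }Q<\Phi.\tag{5}$$

*Proof.* Suppose (4) and (5) hold. By Lemma 2, $g_t\le V-\kappa$, with equality on $I_t$ for every used slot. Moreover, $V-\kappa\ge0$, so the agents who trade act optimally. If $Q<\Phi$, then $G\le V-\kappa=0$ below $u^{\mathrm d}$, so the other agents do too.

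Conversely, consider an equilibrium. If $q=0$, then $A=0$, $\bar\theta=u^{\max}$ and $u^{\max}-\pi_t=g_t(u^{\max})\le0$. Thus $\kappa=u^{\max}$ works.

Let $q\ne0$. For a used slot, the support of $x_t$ is $I_t$. By continuity and Lemma 2,
$$0\le G=V+A(a_t)-\pi_t\quad\text{on }I_t.$$
These intervals cover $[u^{\mathrm d},u^{\max}]$. The continuous function $V-G$ thus takes finitely many values there, and so equals a constant $\kappa$. This proves the equalities in (4). For an unused slot, evaluating $g_t\le G$ at the point $I_t$ proves the inequality. Finally, $G(u^{\mathrm d})=\bar\theta-\kappa$ is nonnegative, and it is zero if $u^{\mathrm d}>u^{\min}$. ∎

For $K=T=1$ and $0<Q<\Phi$, these conditions give $\pi=\bar\theta$, which is the threshold equation of [1].

The key feature of (4) is that the premium $A(a_t)$ depends only on the loads in slots of *strictly lower* base risk. In particular, it does not depend on $q_t$.

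**Theorem 3. (Existence and uniqueness of a Nash equilibrium).** A Nash equilibrium exists. It is unique if $K=1$.

*Proof.* Put $w_{kt}(q):=\bar\theta_k+A_k(a_{kt})-\pi_t$, with $\pi$ given by (1). This is continuous on the compact convex set of feasible loads. By Brouwer's theorem, some $q$ equals the projection of $q+w(q)$ onto that set. Then each $q_k$ maximizes $\langle w_k(q),z\rangle$ over $z\ge0$, $\sum_tz_t\le\Phi_k$. The optimality conditions of this linear program are (4) and (5), with multiplier $\bar\theta_k-\kappa_k$.

Let $K=1$, and label the slots so that $a_1\le\dots\le a_T$. Take two solutions $(q,\kappa)$ and $(\tilde q,\tilde\kappa)$ with $\kappa\le\tilde\kappa$. We prove $q_t\le\tilde q_t$ by induction on $t$. The premium $A(a_t)$ is a nondecreasing function of $q_1,\dots,q_{t-1}$ alone. Hence, if $q_t>0$,
$$f_t(d_t+q_t)=\kappa+A(a_t)\le\tilde\kappa+\tilde A(a_t)\le f_t(d_t+\tilde q_t),$$
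which completes the induction.

If $q\ne\tilde q$, then $Q<\tilde Q\le\Phi$. Also $\theta\ge\tilde\theta$, strictly near $h=1$. By (5), $\kappa=\int_0^1\theta>\int_0^1\tilde\theta\ge\tilde\kappa$, a contradiction. Thus $q=\tilde q$, and the schedules agree by Theorem 1. ∎

**Corollary 1. (Approximate valley filling in the bidding zone).** If feeder $k$ uses slot $t$, then $\pi_t-\min_{t'}\pi_{t'}\le S\,a_{kt}$.

*Proof.* Apply (4) and $0\le A(h)\le Sh$. ∎

So if the base load alone rarely causes congestion, the used slots have nearly equal prices, as under valley filling.

### D. Synchronization on the feeders

The picture on individual feeders is different.

**Definition 2. (Width).** The width of feeder $k$ is
$$\omega_k:=\max\Big\{1,\ \max_h\#\{t:a_{kt}\le h<b_{kt}\}\Big\}.$$

It counts the slots that are filled side by side at one risk level. A feeder that fills a valley of $j$ slots up to a common risk has width $j$.

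**Theorem 4. (Sharp bound on the widths).** There is a null set of base loads $d\in\mathbb R^{KT}$ outside which the following holds. For every price vector $\pi$ and every family of feeder equilibria at $\pi$,
$$\sum_{k=1}^K(\omega_k-1)\le T-1.\tag{6}$$
In particular, (6) holds in every Nash equilibrium. Conversely, any positive integers $\omega_k$ with equality in (6) occur as widths, at suitable prices, for all $d$ in a nonempty open set.

*Proof.* Discard the null set on which two slots of one feeder have equal base risk. We show that the remaining $d$ that admit a violation of (6) are covered by countably many Lipschitz images of sets of dimension less than $KT$.

*Step 1: equations.* Take a feeder of width $\omega\ge2$. Relabel its used slots $1,2,\dots$ by increasing base risk. The maximum in Definition 2 is attained at some $h=a_j$. Exactly $\omega-1$ of the slots $t<j$ have $b_t>a_j$. Let $\mathcal E$ be the set of the other $j-\omega$ slots $t<j$.

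For $h\le a_j$, the cap $q_t$ in $n_t(h)$ is inactive when $b_t>a_j$. So put $\hat q_t=q_t$ for $t\in\mathcal E$, and $\hat q_t=\infty$ otherwise. Since $A(a_1)=0$, (4) gives, for $i=2,\dots,j$,
$$\pi_i-\pi_1=\Gamma_i(a_i;z_i),\qquad \Gamma_i(a;z_i):=\int_0^a\psi\Big(\sum_{t<i}\min\{\hat q_t,[F_t^{-1}(h)-d_t]^+\}\Big)dh.\tag{7}$$
Here $z_i:=(d_1,\dots,d_{i-1},q_{\mathcal E})$ and $\psi(e):=u^{\max}-\phi^{-1}(\min(e,\Phi))$.

Since $\min\eta>0$, the function $\psi$ is Lipschitz. Hence $\Gamma_i$ is Lipschitz in $z_i$, with a constant $C$ independent of $a$. The integrand is nondecreasing in $h$. It is positive at $h=a_i$, because $a_i>a_1$ and $q_1>0$.

*Step 2: solving for the base loads.* Divide the violating configurations $(d,\pi,q)$ into countably many classes. A class fixes each feeder's width, labeling, $j$ and $\mathcal E$. It also fixes an integer $\nu$ such that all $|d_{kt}|\le\nu$ and all integrands in (7) are at least $1/\nu$ at $h=a_i$.

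Take two configurations in one class with, say, $a_i\le\tilde a_i$. Then
$$\frac{\tilde a_i-a_i}{\nu}\le\Gamma_i(\tilde a_i;z_i)-\Gamma_i(a_i;z_i)\le C\|z_i-\tilde z_i\|+|(\tilde\pi_i-\tilde\pi_1)-(\pi_i-\pi_1)|.$$
Moreover, $F_i'$ has a positive minimum on $[-\nu,\nu]$, so $|d_i-\tilde d_i|$ is at most a constant times $|a_i-\tilde a_i|$. By induction on $i$, within the class $(d_2,\dots,d_j)$ is a Lipschitz function of $d_1$, $q_{\mathcal E}$ and the price differences.

*Step 3: counting.* Given the $T-1$ price differences, the base loads of this feeder are thus determined by
$$(T-j+1)+(j-\omega)=T-(\omega-1)$$
parameters, namely its other base loads and $q_{\mathcal E}$. The same count holds trivially if $\omega=1$. Hence the vectors $d$ in one class form a Lipschitz image of a subset of a Euclidean space of dimension
$$KT+(T-1)-\sum_k(\omega_k-1)<KT.$$
Such an image is null.

*Step 4: sharpness.* Partition $\{2,\dots,T\}$ into sets $\mathcal T_k$ of sizes $\omega_k-1$. Let feeder $k$ put $\Phi_k/\omega_k$ in each slot of $\mathcal T_k\cup\{1\}$. Require $a_{kt}<a_{k1}$ for its unused slots, and
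$$a_{k1}<a_{kt}<\min_{t'\in\mathcal T_k\cup\{1\}}b_{kt'}\quad\text{for }t\in\mathcal T_k.$$
These conditions on $d$ are open, and the displayed ones hold when $a_{kt}$ is slightly above $a_{k1}$. They give width $\omega_k$. Set $\pi_1=u^{\min}$ and $\pi_t=u^{\min}+A_k(a_{kt})$ for $t\in\mathcal T_k$. Then (4) and (5) hold with $\kappa_k=u^{\min}$, because $A_k(a_{kt})=0$ for $t\notin\mathcal T_k$. ∎

**Corollary 2. (Feeder peaks).** Let $F_{kt}$ be independent of $t$. For almost all $d$, at any price vector and in any equilibrium, all but at most $T-1$ feeders satisfy
$$\max_t(d_{kt}+q_{kt})\ge\min_td_{kt}+Q_k.$$
On each of these feeders, one slot holds all of the flexible energy except at most $\max_td_{kt}-\min_td_{kt}$.

*Proof.* By (6), all but at most $T-1$ feeders have width one. For these, the intervals $[d_t,d_t+q_t)$ are disjoint and have total length $Q$. All nonempty ones except the highest lie in $[\min_td_t,\max_td_t]$. ∎

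Since $\pi$ is arbitrary, no time-of-use tariff common to all feeders avoids this outcome.

**Remark 1. (The role of the redispatch payment).** Suppose each scheduled unit also paid the locational fee $\mathbb E[\Pi_t]=A(a_t)+\int_0^{b_t}\theta$, in the spirit of [8]. Then (4) becomes $\pi_t+\int_0^{b_t}\theta\ge\kappa$, with equality for used slots. The *final* risk $b_t$ replaces the base risk $a_t$. Equal day-ahead prices then make every feeder fill its own valley to a common risk.

### E. Power limits and individual time preferences

Theorem 4 might appear to rest on exact indifference between slots, or on the far tails of the errors. We now remove both features and add a power limit. Consider one feeder at a given $\pi$, with $\eta$ as before and $\bar\eta:=\max\eta$.

**Assumption 2. (Power limit and logit preferences).** The errors have the same continuous density in all slots, and this density may vanish. We write $F_t=F$. For a fixed integer $1\le\tau<T$, each agent chooses a set $Z$ of slots that is either empty or of size $\tau$, and buys one unit in each slot of $Z$. Its welfare is $\sum_{t\in Z}g_t(u)+\sigma\epsilon_Z$, where $\sigma>0$ and the $\epsilon_Z$ are independent standard Gumbel variables.

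By the logit formula [11], $Z$ is chosen with probability proportional to $\exp(\sum_{t\in Z}g_t(u)/\sigma)$. An equilibrium is therefore a solution of $x=\eta\nabla\Psi(g)$, where
$$\Psi(v):=\sigma\log\sum_Z\exp\Big(\sum_{t\in Z}v_t/\sigma\Big).$$

Lemma 1 still holds. With $s:=u^{\max}-u$, $L:=d+m$ and $v:=g$, the equilibrium condition becomes
$$\dot L=\eta\nabla\Psi(v),\qquad\dot v=F(L)-\mathbf 1,\qquad L(0)=d,\qquad v(0)=u^{\max}\mathbf 1-\pi.\tag{8}$$
The right-hand side is bounded, continuous in $s$ and $C^1$ in $(L,v)$. So the equilibrium at $\pi$ exists, is unique, and is $C^1$ in $d$.

Let $N(\ell):=\#\{t:d_t\le\ell<d_t+q_t\}$, and define the *spread*
$$\Omega:=\int[N(\ell)-\tau]^+\sqrt{F'(\ell)}\,d\ell.$$
It measures the load that is spread over more slots than the power limit requires, at the levels where congestion risk builds up. If $F'\ge\rho>0$ between a level $\ell_0$ and the peak load, then the flexible energy scheduled above $\ell_0$ is at most $\tau(\text{peak}-\ell_0)+\Omega/\sqrt\rho$. A small spread therefore means a synchronized peak.

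**Theorem 5. (Exponentially small volume of spreading feeders).** Let Assumption 2 hold, and let $J$ be a compact interval. For all $\pi$ and all $\sigma,\delta>0$,
$$\mathrm{vol}\{d\in J^T:\Omega\ge\delta\}\le2\Big(|J|+\Phi+\frac{\tau\Phi S}{\sigma}\Big)^T\exp\Big(-\frac{\delta}{\sqrt{\tau\bar\eta\sigma}}\Big).\tag{9}$$

*Proof.* Along (8), let $B:=\eta\nabla^2\Psi(v)$ and $R:=\operatorname{diag}F'(L)$. Both are positive semidefinite. Since $\sigma\nabla^2\Psi$ is the covariance matrix of the indicator vector of $Z$, we have $\operatorname{tr}B\le\tau\eta/\sigma$. Put
$$H:=\int_0^S\sqrt{\operatorname{tr}(BR)}\,ds,\qquad\alpha:=\tau\Phi/\sigma.$$

*Step 1: a large spread forces a large $H$.* Let $p:=\Pr(Z\ne\emptyset)$. Let $y$ and $\Sigma$ be the mean and covariance of the indicator vector given $Z\neq\emptyset$. Then
$$\dot L=\eta py,\qquad\dot y=\Sigma\dot v/\sigma,\qquad\textstyle\sum_ty_t=\tau,\qquad\Sigma\mathbf 1=0.$$
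For $t\ne t'$, the entry $\Sigma_{tt'}$ is a positive multiple of $e_{\tau-2}e_\tau-e_{\tau-1}^2$. Here the $e_j$ are the elementary symmetric polynomials in the weights $\exp(v_i/\sigma)$, $i\ne t,t'$, with $e_{-1}=0$. By Newton's inequality $e_{j-1}e_{j+1}\le e_j^2$, we get $\Sigma_{tt'}\le0$.

Let $\chi(\ell):=\int_{-\infty}^\ell\sqrt{F'}\,1_{\{N>\tau\}}$. Since $F$ and $\chi$ are nondecreasing,
$$\sigma\langle\dot y,\chi(L)\rangle=-\sum_{t<t'}\Sigma_{tt'}\big(F(L_t)-F(L_{t'})\big)\big(\chi(L_t)-\chi(L_{t'})\big)\ge0.$$
Also $\sigma B_{tt}=\eta py_t(1-py_t)\ge\dot L_t(1-y_t)$. Hence, except at finitely many $s$,
$$\frac d{ds}\langle y,\chi(L)\rangle\ge\sum_t\chi'(L_t)\,(\dot L_t-\sigma B_{tt}).$$
Over $[0,S]$, the left side integrates to at most $\tau\int\chi'$, while $\sum_t\chi'(L_t)\dot L_t$ integrates to $\int N\chi'$. By the Cauchy–Schwarz inequality,
$$\Omega\le\sigma\int_0^S\sum_tB_{tt}\sqrt{R_{tt}}\,ds\le\sigma\int_0^S\sqrt{\operatorname{tr}B\,\operatorname{tr}(BR)}\,ds\le\sqrt{\tau\bar\eta\sigma}\,H.\tag{10}$$

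*Step 2: the map $\Lambda(d):=L(S)+\alpha v(S)$ is injective.* Take two solutions of (8) with the same $\pi$. The product $\langle L-\tilde L,v-\tilde v\rangle$ starts at zero. It is nondecreasing because $\nabla\Psi$ and $F$ are monotone. So $\Lambda(d)=\Lambda(\tilde d)$ forces both differences to vanish at $s=S$. Uniqueness for (8), run backwards, gives $d=\tilde d$.

*Step 3: $\Lambda$ expands volume.* The Jacobians $X:=\partial L/\partial d$ and $Y:=\partial v/\partial d$ satisfy
$$\dot X=BY,\qquad\dot Y=RX,\qquad X(0)=I,\qquad Y(0)=0.$$
Thus $X^\top Y=\int_0^s(Y^\top BY+X^\top RX)$ is symmetric positive semidefinite. If $X(s)z=0$, this identity gives $BYz=0$ on $[0,s]$. Then $Xz$ is constant there, so $z=0$. Therefore $X$ is invertible, and $P:=YX^{-1}$ is symmetric positive semidefinite.

Let $W:=X+\alpha Y=(I+\alpha P)X$ and $M:=P+I/\alpha$. Then $\det W\ge\det X>0$, and
$$\frac d{ds}\log\det X=\operatorname{tr}(BM)-\frac{\operatorname{tr}B}{\alpha},$$
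$$\frac d{ds}\log\det W=\operatorname{tr}\big((BP+\alpha R)(I+\alpha P)^{-1}\big)\ge\operatorname{tr}(RM^{-1}).$$
The trace of a product of two positive semidefinite matrices is at most the product of their traces. Applying this to $M^{1/2}BM^{1/2}$ and $M^{-1/2}RM^{-1/2}$ gives
$$\operatorname{tr}(BM)+\operatorname{tr}(RM^{-1})\ge2\sqrt{\operatorname{tr}(BR)}.$$
Add the two derivatives, integrate, and use $\int_0^S\operatorname{tr}B\le\alpha$. This yields $2\log\det W(S)\ge2H-1$. So the Jacobian determinant of $\Lambda$ is at least $e^H/2$.

*Step 4: comparing volumes.* We have $0\le L_t(S)-d_t\le\Phi$ and $0\le v_t(0)-v_t(S)\le S$. Hence $\Lambda(J^T)$ lies in a cube of side $|J|+\Phi+\alpha S$. The change of variables formula and (10) give (9). ∎

The next result holds for all prices in a bounded set at once, so it also covers prices that respond to the base loads.

**Corollary 3. (Many feeders).** Let $K$ feeders satisfy Assumption 2 with the same $\eta$, $F$, $\tau$ and $\sigma$. Let the $d_{kt}$ be independent, each uniform on a subinterval of $J$ of length $\varepsilon$. Fix $\delta>0$ and a bounded set $\mathcal P$ of price vectors.

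There are $k_0,\gamma,\sigma_0>0$, independent of $K$, such that the following holds whenever $\sigma\le\sigma_0$ and $\varepsilon\ge e^{-\gamma/\sqrt\sigma}$. With probability at least $1-K^{k_0}e^{-1/\sqrt\sigma}$, at every $\pi\in\mathcal P$ fewer than $k_0$ feeders have $\Omega\ge\delta$.

*Proof.* Let $\bar\rho$ be the maximum of $F'$ on $J+[0,\Phi]$. For two solutions of (8), Grönwall's inequality shows that $\|L-\tilde L\|+\|v-\tilde v\|/\sqrt\sigma$ grows at most at the exponential rate $(\tau\bar\eta+\bar\rho)/\sqrt\sigma$. Also, $\Omega$ is Lipschitz in $(d,L(S))$. So for $\sigma\le1$ and some constant $C$, the spread is $e^{C/\sqrt\sigma}$-Lipschitz in $(d,\pi)$.

It therefore suffices to test $\Omega\ge\delta/2$ on a net of at most $e^{C'/\sqrt\sigma}$ price vectors. Put $\zeta:=\delta/(6\sqrt{\tau\bar\eta})$ and $\gamma:=\zeta/T$. By (9), for small $\sigma$, a given feeder passes this test at a given net point with probability at most
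$$\varepsilon^{-T}e^{-2\zeta/\sqrt\sigma}\le e^{-\zeta/\sqrt\sigma}.$$
By independence, the probability that some $k_0$ feeders pass at some net point is at most $K^{k_0}e^{(C'-k_0\zeta)/\sqrt\sigma}$. Take an integer $k_0\ge(C'+1)/\zeta$. ∎

**Remark 2. (Order of the exponent).** The order $1/\sqrt\sigma$ in (9) cannot be improved. Let $F'>0$, let all prices equal $u^{\min}$, and let $d$ be a constant vector inside $J^T$. Then $p\ge1/2$, and all $q_t$ are equal by symmetry. So $\Omega\ge2\delta$ for some $\delta>0$ independent of $\sigma$. By the Lipschitz bound above, $\Omega\ge\delta$ on a ball of radius $\delta e^{-C/\sqrt\sigma}$ when $\sigma$ is small.

## IV. A Closed-Form Example

We return to the model of Section II with $K=T$. All feeders and slots have the same $\eta$, $F$ and $f$, and $f\le u^{\min}$ on the feasible loads, so that every agent trades. Let $d_{kk}=d_0+\varepsilon$ and $d_{kt}=d_0$ for $t\ne k$, where $\varepsilon>0$. The base load of the zone is then flat.

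Let $t$ be a cheapest slot in a Nash equilibrium. If feeder $t$ used another slot $t'$, its premium would be zero in $t'$ and positive in $t$. By (4), this would give $\pi_t>\pi_{t'}$. Hence $q_{tt}=\Phi$.

The least loaded slot thus carries at least the average flexible load $\Phi$, so every slot is a cheapest one. The Nash equilibrium is therefore unique, and in it each feeder $k$ puts all of its flexible load in slot $k$.

Table I compares this with agents who do not anticipate redispatch and who split evenly among equally cheap slots. We take $F'=\rho$ on $[d_0,d_0+\varepsilon+\Phi]$, and write $a:=F(d_0)$ and $C_0:=\rho\int_0^\Phi\phi^{-1}(z)(\Phi-z)\,dz$. The costs follow by integrating price times reduction over the realized spare capacity.

**Table I.** Outcomes with and without anticipation of redispatch.

| | No anticipation | Anticipation |
|---|---|---|
| Flexible load of the zone in each slot | $\Phi$ | $\Phi$ |
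| Flexible peak of each feeder | $\Phi/T$ | $\Phi$ |
| Expected redispatch cost per feeder | $(a+\rho\varepsilon/T)u^{\max}\Phi+C_0/T$ | $(a+\rho\varepsilon)u^{\max}\Phi+C_0$ |

As $a,\varepsilon\to0$, anticipation multiplies the DSO's cost by $T$. Yet the day-ahead prices, the zonal volumes and the set of buyers are identical in the two columns. In [1], gaming acts by attracting additional buyers. Here it acts through timing alone.

## V. Conclusions and Future Work

We have characterized the equilibria of the mean field increase-decrease game for consumers who choose their time slot. Under Assumption 1, a single feeder has a unique equilibrium. With many feeders and generic base loads, a common price vector lets at most $T-1$ of them fill slots side by side. Under Assumption 2, an approximate form of this synchronization holds when time preferences are small.

The analysis assumes that all agents share one availability window and that redispatched energy is not made up later. The bound (9) is informative only for small $\sigma$, and we have not calibrated it to charging data. Individual windows, rebound after redispatch, and uniqueness for $K>1$ remain open.
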